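\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\simulate}{\textnormal{\textsc{simulate}}}
\newcommand{\assess}{\textnormal{\textsc{assess}}}

\title{Using seeds to prove proposal programs correct}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic program can serve as a Monte Carlo proposal, but its internal random choices make the probability of an output hard to compute.
Cusumano-Towner and Mansinghka showed that importance sampling and Metropolis--Hastings stay correct when this probability is estimated from $K$ runs of the program.
This paper gives a simpler proof of both theorems, under the same assumptions.
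Draw the random seeds of the internal choices before anything is run.
Given the seeds, the reported estimate is the \emph{exact} probability of the output.
Each theorem then follows from a single equation.
The proof uses no extended target distribution, no joint law of the $K$ traces, and no probability of an internal choice.
\end{abstract}

\section{Introduction}
Importance sampling (IS) and Metropolis--Hastings (MH) both divide by the probability of a proposed value.
When the proposal is a program, this probability is a sum over executions, and substituting an arbitrary unbiased estimate can make either algorithm incorrect.
Cusumano-Towner and Mansinghka \cite{source} gave two estimation procedures, \simulate{} and \assess{}, for which the substitution is safe.
Their proofs build two target distributions and two proposals on tuples of traces, and cancel terms in the resulting ratios.

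This paper replaces those constructions with two steps.
First, we show that once the internal seeds are fixed, \simulate{} samples from an ordinary proposal distribution, and both procedures evaluate that distribution exactly.
Second, we repeat the textbook calculations for IS and MH and average over the seeds.
Beyond elementary conditioning, the only result used is the strong law of large numbers.
Fixed seeds and random proposals are both old devices, and Section~\ref{sec:related} credits them.
The contribution is to combine them into a proof for arbitrary proposal programs.

\section{Notation}
The setting is that of \cite{source}.
On input $x$, a \emph{proposal program} makes a sequence of discrete random choices at distinct addresses.
The record of these choices is its \emph{trace} $\tau$.
Every execution visits a fixed set $O$ of \emph{output} addresses, and the values at these addresses form the output $z=\tau|_O$.
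All other choices are \emph{internal}.
The two kinds may be interleaved, and both the control flow and the distribution of each choice may depend on $x$ and on all earlier values.

A \emph{free run}, $\tau\sim p(\cdot;x)$, samples every choice.
A \emph{constrained run}, $\tau\sim p(\cdot;x,z)$, samples the internal choices and copies the output choices from $z$.
Both halt almost surely.
The probability $p(\tau;x)$ is a product with one conditional probability for each choice.
We write $p_O(\tau;x)$ for the product of the factors that belong to output choices.
The standing support assumption of \cite{source} is that, for all $x$, $z$ and $\tau$,
\begin{equation}\label{eq:support}
    p(\tau;x,z)>0 \implies p(\tau;x)>0 .
\end{equation}
The target is a discrete distribution $\pi$ on outputs, available through $\tilde\pi=c\pi$ for some constant $c>0$.

\section{Monte Carlo inference with seeded proposal programs}\label{sec:main}
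Fix a program and an integer $K\ge1$.
The two procedures of \cite{source} each generate traces $\tau_1,\dots,\tau_K$ and compute $\hat\xi=\frac1K\sum_{j=1}^K p_O(\tau_j;x)$.
\begin{itemize}
\item $\assess(x,z)$ obtains all $K$ traces from independent runs constrained to $z$, and returns $\hat\xi$.
\item $\simulate(x)$ draws $k$ uniformly from $\{1,\dots,K\}$, obtains $\tau_k$ from a free run, and sets $z=\tau_k|_O$.
It obtains the other traces from independent runs constrained to $z$, and returns $(z,\hat\xi)$.
\end{itemize}
In \simulate{} the free trace has positive probability, so $\hat\xi>0$.

A \emph{seed} is an infinite sequence of independent uniform numbers in $(0,1)$.
A run with a given seed makes its $n$th internal choice by inverse-CDF sampling from the $n$th number, using whichever distribution the program requests at that moment (with a fixed ordering of its support).
That number is independent of the run so far, so seeding does not change the law of the run.
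The output choices of a free run do not use the seed, and are still sampled afresh.

Give each call to either procedure a fresh tuple $U=(u_1,\dots,u_K)$ of independent seeds, drawn in advance, and let run $j$ use $u_j$.
A constrained run has no randomness other than its seed.
Its trace, which we write $\tau(u_j,x,z)$, is therefore determined by $u_j$, $x$ and $z$.
Define
\begin{equation}\label{eq:q}
    q_U(z;x):=\frac1K\sum_{j=1}^K p_O\bigl(\tau(u_j,x,z);x\bigr).
\end{equation}

\begin{lemma}\label{lem:exact}
Fix $x$ and $z$. Conditionally on $U$, almost surely:
\begin{enumerate}
\item[(a)] $\assess(x,z)$ returns $q_U(z;x)$;
\item[(b)] $\simulate(x)$ outputs $z$ with probability $q_U(z;x)$, and when it does, $\hat\xi=q_U(z;x)$.
\end{enumerate}
\end{lemma}
Appendix~\ref{sec:lemma-proof} proves this by comparing a free run with the constrained run that has the same seed.
Given the seeds, each particle of Algorithm~\ref{alg:is} is thus an ordinary importance sample with an exact weight.

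\begin{algorithm}[H]
\caption{The importance sampler of \cite{source}}\label{alg:is}
\begin{algorithmic}
\For{$i=1,\dots,N$, independently}
    \State $(z^{(i)},\hat\xi^{(i)})\sim\simulate(x)$
    \State $w^{(i)}\gets\tilde\pi(z^{(i)})/\hat\xi^{(i)}$
\EndFor
\State \Return $\hat\mu_N=\sum_i w^{(i)}f(z^{(i)})\big/\sum_i w^{(i)}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 1]{source}}]\label{thm:is}
Let $f$ be a real function whose mean $\mu=\E_\pi f$ exists.
For every $x$ and every $K\ge1$, the estimate $\hat\mu_N$ of Algorithm~\ref{alg:is} converges almost surely to $\mu$.
\end{theorem}
The proof is in Appendix~\ref{sec:is-proof}.
The statement in \cite{source} also asks that every $z$ with $\pi(z)>0$ be a possible output, which already follows from \eqref{eq:support}.

\begin{algorithm}[H]
\caption{The Metropolis--Hastings transition of \cite{source}, from state $z$}\label{alg:mh}
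\begin{algorithmic}
\State $(z',\hat\xi')\sim\simulate(z)$
\State $\hat\xi\sim\assess(z',z)$ \Comment{input $z'$, output constrained to $z$}
\State Move to $z'$ with probability $\min\bigl\{1,\ \tilde\pi(z')\hat\xi\big/\bigl(\tilde\pi(z)\hat\xi'\bigr)\bigr\}$; otherwise stay at $z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 2]{source}}]\label{thm:mh}
For every $K\ge1$, Algorithm~\ref{alg:mh} satisfies detailed balance with respect to $\pi$.
In particular, $\pi$ is stationary.
\end{theorem}
The proof, in Appendix~\ref{sec:mh-proof}, exchanges the seeds of the two calls.\footnote{The pseudocode in \cite{source} lists the two states in the opposite order in the call to \assess{}. We follow the text and proof of that paper, which assess the reverse move. The other order cannot be intended: with uniform $\pi$ and no internal choices, it would accept every proposal.}

\section{Example: An internal choice between two outputs}
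The following program shows why the proof fixes seeds rather than the values of the internal choices:
\[
z_1\sim\mathrm{Bernoulli}\bigl(\tfrac12\bigr),\qquad
y\sim\mathrm{Bernoulli}\bigl(\tfrac{1+z_1}{3}\bigr),\qquad
z_2\sim\mathrm{Bernoulli}\bigl(\tfrac{1+2y}{4}\bigr).
\]
The output is $(z_1,z_2)$.
The internal value $y$ cannot be drawn ahead of the run, because its distribution depends on $z_1$.
The uniform number $s$ that produces it can: set $y=1$ exactly when $s<(1+z_1)/3$.
The value of $p_O$ in the constrained run is then as follows.
\begin{center}
\begin{tabular}{llcccc}
\toprule
Seed & Internal choice & $z=00$ & $z=01$ & $z=10$ & $z=11$\\
\midrule
$s<1/3$        & $y=1$   & $1/8$ & $3/8$ & $1/8$ & $3/8$\\
$1/3\le s<2/3$ & $y=z_1$ & $3/8$ & $1/8$ & $1/8$ & $3/8$\\
$2/3\le s$     & $y=0$   & $3/8$ & $1/8$ & $3/8$ & $1/8$\\
\bottomrule
\end{tabular}
\end{center}
Each row sums to one, since it is also the output distribution of the free run with that seed.
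The $K$ seeds select $K$ rows, and $q_U$ is their average.
\simulate{} samples a column from this average and reports its entry, while \assess{} looks up the entry of a given column.

\section{Related work}\label{sec:related}
The proofs in \cite{source} enlarge the state space, following the auxiliary-variable approach of Storvik \cite{storvik}.
The MH proof places a target and a kernel on tuples containing two outputs, an index and $K$ traces, and it introduces a resampled index that the algorithm never draws.
Averaged acceptance ratios \cite{mhaar} and involutive MCMC \cite{imcmc} give general frameworks for such arguments, but applying them still requires constructing the joint distributions and computing their ratio.
Lew et al.\ \cite{ravi} treat a much larger class of estimators, using induction on nested inference strategies for IS and an extended target for MH.
Lew et al.\ \cite{gensp} verify a compiler that produces unbiased estimators of densities and their reciprocals.
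We do not claim to reprove these more general results.

The shortest alternative we know goes through size biasing.
One writes out the joint law of the $K$ traces in \simulate{}, sums over $k$, and cancels the internal probabilities to obtain $\hat\xi$ times the joint law in \assess{}.
This is the calculation in \cite[Appendix A.1]{source}, and it is an instance of the principle behind Midzuno's ratio estimator \cite{sizebias}.
With seeds, there are no two laws to compare.
Both procedures use identically distributed seeds, and the factor $\hat\xi$ is just the probability of the output.

The closest precedents for Lemma~\ref{lem:exact} concern two-stage samplers, which draw a latent variable and then the whole output.
Molchanov et al.\ \cite[Theorem 1]{dsivi} interpret the semi-implicit variational objective of Yin and Zhou \cite{sivi} through the exact density of a random finite mixture.
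West et al.\ \cite{mmis} use randomly selected conditional densities in a similar way for importance sampling.
Conditioning on seeds carries this view over to programs whose internal choices depend on earlier outputs, and to the reverse MH move, whose input is not known in advance.
Drawing a simulator's randomness beforehand is itself standard, for example in policy search \cite{pegasus} and in reparameterization \cite{vae}.

MH with a randomly selected proposal appears in Besag et al.\ \cite{besag}.
Nicholls et al.\ \cite{nicholls} allow randomized kernels that balance in pairs, and our exchange of two seed tuples is a simple case of their idea.
We are not aware of an earlier proof of the theorems of \cite{source} by conditioning on seeds.

\section{Discussion}
This paper derived both correctness theorems for proposal programs from the fact that the estimates are exact given the seeds.
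The argument also shows that two features of the original setting are inessential.

First, the probabilities of the internal choices never appear.
If the outputs lie in a fixed countable set, the internal choices may be continuous, or may come from black-box code that is a measurable function of the seed and the run so far.
Assumption \eqref{eq:support} is then replaced by the one consequence we use, namely that $p_O>0$ almost surely in a constrained run.
Theorem~\ref{thm:mh} does not need even this.

Second, the proofs do not use independence of the $K$ seeds within a call, so these may be antithetic or stratified.
For MH it is enough that the seed tuples of the two calls form an exchangeable pair, and they may even be equal.
Whether such couplings improve efficiency is a question we leave open.

\appendix

\section{Proofs}
Each proof involves only countably many pairs $(x,z)$, so all exceptional null sets of seeds can be discarded at once.

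\subsection{Exactness of the estimates given the seeds}\label{sec:lemma-proof}
\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Part (a) is the definition \eqref{eq:q}.
For (b), condition also on $k$.
The free run with seed $u_k$ takes the same steps as the constrained run with that seed for as long as its output choices agree with $z$.
So it outputs $z$ exactly when its trace is $\tau(u_k,x,z)$.
The only random steps along this trace are the output choices, so by the chain rule this event has probability $p_O(\tau(u_k,x,z);x)$.
Averaging over $k$ gives $q_U(z;x)$.
When the output is $z$, we have $\tau_j=\tau(u_j,x,z)$ for every $j$, including $j=k$, and hence $\hat\xi=q_U(z;x)$.
\end{proof}

\subsection{Consistency of importance sampling}\label{sec:is-proof}
\begin{proof}[Proof of Theorem~\ref{thm:is}]
By \eqref{eq:support}, a constrained trace almost surely has $p_O>0$, so $q_U(z;x)>0$.
Let $U$ be the seeds of particle $i$.
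For any function $g\ge0$, Lemma~\ref{lem:exact} gives
\[
    \E\bigl[w^{(i)}g(z^{(i)})\mid U\bigr]
    =\sum_{z:\,\pi(z)>0} q_U(z;x)\,\frac{\tilde\pi(z)}{q_U(z;x)}\,g(z)
    =c\,\E_\pi g .
\]
By the strong law, averages of i.i.d.\ nonnegative variables converge almost surely to their mean, whether finite or infinite.
Take $g=f^+$, $g=f^-$ and $g=1$.
After division by $N$, the numerator of $\hat\mu_N$ tends to $c\mu$ and the denominator tends to $c>0$.
\end{proof}

\subsection{Stationary distribution of Metropolis--Hastings}\label{sec:mh-proof}
\begin{proof}[Proof of Theorem~\ref{thm:mh}]
Let $T$ be the transition kernel, and let $U$ and $U'$ be the seeds of \simulate{} and \assess{}.
Moves out of the support of $\pi$ are rejected, so take distinct $z,z'$ in the support.
Given $(U,U')$, Lemma~\ref{lem:exact} says that $z'$ is proposed from $z$ with probability $q_U(z';z)$, and that then $\hat\xi'=q_U(z';z)$ and $\hat\xi=q_{U'}(z;z')$.
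Multiplying by $\pi(z)$ and the acceptance probability, and averaging over the seeds, gives
\[
    \pi(z)\,T(z,z')=\E\,\min\bigl\{\pi(z)\,q_U(z';z),\ \pi(z')\,q_{U'}(z;z')\bigr\},
\]
where seeds with $q_U(z';z)=0$ contribute zero to both sides.
Since $(U,U')$ and $(U',U)$ have the same law, the right side is symmetric in $z$ and $z'$.
This is detailed balance, and summing over $z$ gives $\sum_z\pi(z)T(z,z')=\pi(z')$.
\end{proof}
If the move updates only some of the variables, the others are a fixed part of the input and of the argument of $\pi$, and the same proof applies.

\end{document}
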